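\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\theoremstyle{definition}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}

\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\p}{\bm{p}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\f}{\bm{f}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bn}{\bm{n}}
\DeclareMathOperator{\ord}{ord}

\title{\bf Differential Flatness of Elasto-Flexible Cable Networks\\ Carried by UAVs: A Necessary and Sufficient Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work considers quadrotors that carry an arbitrary network of elastic cables, such as a single cable, a branched hose, a loop, or a net. The network consists of point masses joined by Hookean springs with positive stiffness, positive rest length, and no internal damping. Each robot is attached at its center of mass. We show that flatness is decided by a counting condition on the graph and the robot placement, whatever the values of the physical parameters. If the condition holds, the positions of suitable masses and the yaw angles are local flat outputs on an open dense set. If it fails, no flat output of any form exists, even locally. The condition is tested in polynomial time, and all flat outputs made of mass positions and yaw angles are identified. In particular, a single open cable is flat exactly when a robot holds one of its two end masses or two robots hold consecutive masses.
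\end{abstract}

\section{Introduction and Related Work}

A flat output lets one plan the motion of an underactuated system without integrating its dynamics~\cite{flmr95}. This is valuable when Uncrewed Aerial Vehicles (UAVs) manipulate deformable objects, which have many more degrees of freedom than there are inputs. The designer chooses how many robots to use and where to attach them, and therefore needs to know which choices give a flat system. We answer this question for networks of lumped masses and springs. The related works fall into four groups.

\subsubsection*{1) Flexible inextensible cable models}
Flatness is known for loads suspended from quadrotors by chains of rigid links~\cite{kws18}, and for a hose of rigid links carried by several quadrotors~\cite{ks20}.

\subsubsection*{2) Flexible and extensible cable models}
Gabellieri and Franchi~\cite{gf23} proved flatness for a chain of masses and springs held by two quadrotors. The closest work to ours is that of Gabellieri, Teeuwen, Shen, and Franchi~\cite{gtsf25}. They treat one cable with a robot at one end and any number of robots along it. The other end is (a) tied to the ground, (b) free, or (c) held by a robot. Their Results 1--3 give flat outputs for these three classes. They do not address other placements or other topologies, and they give no necessary condition.

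\subsubsection*{3) Graph conditions for networked systems}
Zero forcing sets~\cite{aim08} characterize the strong structural controllability of linear networks~\cite{mzc14}. For nonlinear consensus networks with one input, Zelazo and Faulwasser~\cite{zf26} show that the output of a node is flat exactly when the graph is a path joining the input node to that node. For the existence of some flat output around a synchronized equilibrium, they give a necessary condition and show that it is not sufficient for nonlinear agents.

\subsubsection*{4) General flatness criteria}
Kaminski and Ollivier~\cite{ko24} study block-triangular systems whose flat outputs are some of the variables, which requires certain Jacobians to be nonsingular. In the other direction, the ruled-manifold criterion of Rouchon~\cite{rouchon94} and Sluis~\cite{sluis93} requires the set of attainable velocities of a flat system to be covered by straight lines. Both ideas are used below. The difficulty is to decide, for Hookean springs on an arbitrary graph and with arbitrary parameters, when the Jacobians are nonsingular and when the lines exist.

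\medskip
We make three contributions, all for the model of Section~\ref{sec:model}.
\begin{itemize}
\item We give a necessary and sufficient condition for local flatness, valid for every graph, every robot placement, and all positive masses, stiffnesses, and rest lengths (Result~\ref{res:main}). The necessity covers flat outputs that depend on any finite number of input derivatives.
\item We determine all sets of masses whose positions, together with the yaw angles, are flat outputs (Result~\ref{res:outputs}). The three results of~\cite{gtsf25} are special cases.
\item We list all flat placements for cables, loops, and trees, and find the least number of robots that makes a rectangular net flat (Result~\ref{res:examples}).
\end{itemize}

\section{Model}\label{sec:model}

We take the mechanical model of~\cite{gtsf25} and replace the chain by a finite simple graph $G$ with vertex set $\cI=\{1,\dots,n\}$. Vertex $i$ is a point mass $m_i>0$ with position $\p_i\in\R^3$. We write $i\sim j$ for adjacent vertices. The edge $ij$ is a spring with stiffness $k_{ij}>0$ and rest length $l_{ij}>0$. It exerts the force $\f_{ij}(\p_j-\p_i)$ on mass $i$, where
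\begin{equation}\label{eq:force}
\f_{ij}(\bu)=k_{ij}\bu-\kappa_{ij}\frac{\bu}{\|\bu\|},\qquad \kappa_{ij}=k_{ij}l_{ij}.
\end{equation}
Its Jacobian is
\begin{equation}\label{eq:jac}
D\f_{ij}(\bu)=k_{ij}I-\frac{\kappa_{ij}}{\|\bu\|}P(\bu),\qquad P(\bu)=I-\frac{\bu\bu^\top}{\|\bu\|^2}.
\end{equation}
The term $\bm{w}_i(\p_i,\dot\p_i)$ collects the weight, the external viscous friction, and the forces of any springs that tie mass $i$ to the ground. Only its smoothness is used. Points of the ground are not vertices of $G$. Configurations in which a spring has zero length are excluded.

Quadrotors are attached at their centers of mass to the vertices of a nonempty set $\cR\subseteq\cI$, with $n_R=|\cR|$. The robot at $j\in\cR$ has attitude $\bm{R}_j\in SO(3)$, yaw $\psi_j$, body angular velocity $\bm{\omega}_j$, and inertia $\bm{J}_j$. Its mass added to $m_j$ is $\bar m_j$, and its inputs are the thrust $f_{Rj}$ and the torque $\bm{\tau}_j$. For $j\in\cR$ and $i\notin\cR$,
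\begin{subequations}\label{eq:dyn}
\begin{align}
\bar m_j\ddot\p_j&=\sum_{v\sim j}\f_{jv}(\p_v-\p_j)+\bm{w}_j+f_{Rj}\bm{R}_j\bm{e}_3,\label{eq:robot}\\
\bm{J}_j\dot{\bm{\omega}}_j&=-\bm{\omega}_j\times\bm{J}_j\bm{\omega}_j+\bm{\tau}_j,\qquad \dot{\bm{R}}_j=\bm{R}_j[\bm{\omega}_j]_\times,\label{eq:att}\\
m_i\ddot\p_i&=\sum_{v\sim i}\f_{iv}(\p_v-\p_i)+\bm{w}_i.\label{eq:mass}
\end{align}
\end{subequations}
There are $4n_R$ inputs. For $S\subseteq\cI$, we write $\p_S=(\p_i)_{i\in S}$.

\section{Differential Flatness}\label{sec:flat}

We use the standard local definition~\cite{flmr99}. A \emph{jet} is a sequence formed by a state, an input, and all derivatives of the input. Sequences carry the product topology. Let $\y\in\R^{4n_R}$ be a smooth function of finitely many entries of the jet. It is a \emph{flat output at a jet} if $(\y,\dot\y,\ddot\y,\dots)$ maps a neighborhood of that jet homeomorphically onto an open set of sequences, and the state and input are smooth functions there of finitely many derivatives of $\y$. For $\cY\subseteq\cI$ with $|\cY|=n_R$, a natural candidate is
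\[
\y_{\cY}=\big(\p_{\cY},(\psi_j)_{j\in\cR}\big).
\]

Let $N(S)$ be the set of vertices with a neighbor in $S$, and put $N_W(S)=N(S)\cap W$ and $\partial W=N(W)\setminus W$. A set $S$ disjoint from $W$ \emph{expands into} $W$ if
\begin{equation}\label{eq:expand}
|N_W(S')|>|S'|\qquad\text{for every nonempty }S'\subseteq S.
\end{equation}
This includes $S=\emptyset$. A nonempty set $W\subseteq\cI\setminus\cR$ is \emph{blocking} if $\partial W$ expands into $W$. It is \emph{$\cY$-blocking} if $\partial W\setminus\cY$ expands into $W$.

\begin{result}\label{res:main}
For every graph $G$, every placement $\cR$, and all positive masses, stiffnesses, and rest lengths, the following are equivalent.
\begin{enumerate}
\item[(i)] System~\eqref{eq:dyn} has a flat output at some jet.
\item[(ii)] There is no blocking set.
\item[(iii)] For some $\cY\subseteq\cI$ with $|\cY|=n_R$, $\y_{\cY}$ is a flat output at every jet of an open dense set.
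\end{enumerate}
\end{result}

We call the system \emph{flat} when these conditions hold.

\begin{result}\label{res:outputs}
In the same setting, let $|\cY|=n_R$. If there is no $\cY$-blocking set, then $\y_{\cY}$ is a flat output at every jet of an open dense set. Otherwise, it is a flat output at no jet.
\end{result}

\noindent\textit{Remark.} A blocking set is a part of the network without robots in which every group of adjacent outside vertices pulls on more masses than the group has members. The simplest instance consists of the two halves of a cable held at an interior point by one robot. If~\eqref{eq:expand} is imposed only on single vertices of $\partial W$, one obtains the \emph{forts} of zero forcing theory~\cite{fh18}.

\medskip
The proof rests on two properties of the forces that one group of vertices exerts on another. For disjoint $S,W\subseteq\cI$, write $\x=(\x_i)_{i\in W}$ and $\p=(\p_r)_{r\in S}$ for their positions, and define the \emph{force map} $\Phi=(\Phi_i)_{i\in W}$ by
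\begin{equation}\label{eq:Phi}
\Phi_i(\x,\p)=\sum_{r\in S,\ r\sim i}\f_{ir}(\p_r-\x_i).
\end{equation}
Let $\K\subset\R$ be the countable field generated by all the $k_{ij}$ and $l_{ij}$.

\begin{lemma}\label{lem:det}
If the edges between $S$ and $W$ contain a perfect matching of $S$ with $W$, then $\det(\partial\Phi/\partial\p)\neq0$ on an open dense set of positions $(\x,\p)$.
\end{lemma}

\begin{lemma}\label{lem:lines}
Let $S\neq\emptyset$ expand into $W$. Let $\p(s)$ be a smooth real curve such that the coordinates of $(\x,\p(0))$ are algebraically independent over $\K$. If $\Phi(\x,\p(s))=\bm{a}+s\bm{b}$ near $s=0$, with $\x,\bm{a},\bm{b}$ real and constant, then $\frac{d\p}{ds}(0)=\bm{0}$.
\end{lemma}

The lemmas are proved in Section~\ref{sec:force}.

\begin{proof}[Proof of Results~\ref{res:main} and~\ref{res:outputs}]
Set $\cY_0=\emptyset$ for Result~\ref{res:main} and $\cY_0=\cY$ for Result~\ref{res:outputs}. Steps 1--3 construct flat outputs when there is no $\cY_0$-blocking set. Steps 4--5 prove the converse. The implication (iii)$\Rightarrow$(i) is immediate.
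\begin{enumerate}
\item \emph{A forcing sequence.} Start from $Z_0=\cR$. If $Z_{h-1}\neq\cI$, put $W=\cI\setminus Z_{h-1}$. As $W$ is not $\cY_0$-blocking, some nonempty $S\subseteq\partial W\setminus\cY_0$ has $|N_W(S)|\le|S|$. Let $S_h$ be an inclusion-minimal such set, and put
\begin{equation}\label{eq:step}
T_h=N(S_h)\setminus Z_{h-1},\qquad Z_h=Z_{h-1}\cup T_h .
\end{equation}
If $|S_h|=1$, then $|T_h|=1$. If $|S_h|>1$, minimality gives $|N_W(S')|>|S'|$ for each nonempty proper subset $S'$. Taking $|S'|=|S_h|-1$ yields $|T_h|=|S_h|$. In both cases, Hall's theorem gives a perfect matching of $S_h$ with $T_h$. After $K\le n-n_R$ steps we reach $Z_K=\cI$.

We call \emph{forcing sequence} any sequence~\eqref{eq:step} from $Z_0=\cR$ to $Z_K=\cI$ in which each $S_h\subseteq Z_{h-1}$ is nonempty and perfectly matched with $T_h$. The $T_h$ partition $\cI\setminus\cR$. The $S_h$ are pairwise disjoint, since a vertex of $S_h$ has a neighbor outside $Z_{h-1}$ and none outside $Z_h$. Hence $\cI\setminus\bigcup_hS_h$ has $n_R$ elements. For Result~\ref{res:main}, we take this set as $\cY$. For Result~\ref{res:outputs}, it contains the given $\cY$ and so equals it.

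\item \emph{The positions.} A vertex of $T_h$ lies in none of $S_1,\dots,S_h$ and has no neighbor in $S_1,\dots,S_{h-1}$. Let $\Phi^h$ be the force map from $S_h$ to $T_h$. Then~\eqref{eq:mass} reads, for $i\in T_h$,
\begin{equation}\label{eq:rec}
\Phi^h_i(\p_{T_h},\p_{S_h})=m_i\ddot\p_i-\bm{w}_i-\sum_{v\sim i,\ v\notin S_h}\f_{iv}(\p_v-\p_i).
\end{equation}
Apart from $\p_{S_h}$, only the vertices of $\cY\cup S_{h+1}\cup\dots\cup S_K$ occur in~\eqref{eq:rec}. By Lemma~\ref{lem:det}, the conditions
\begin{equation}\label{eq:regular}
\det(\partial\Phi^h/\partial\p_{S_h})\ne0,\qquad h=1,\dots,K,
\end{equation}
hold on an open dense set. Near any jet of this set, apply the implicit function theorem to~\eqref{eq:rec} for $h=K,K-1,\dots,1$. Every position becomes a smooth function of $\p_{\cY}$ and its first $2K$ derivatives.

\item \emph{The attitudes and the inputs.} Equation~\eqref{eq:robot} now gives $f_{Rj}\bm{R}_j\bm{e}_3$. On an open dense set, $f_{Rj}\neq0$ and $(\bm{R}_j\bm{e}_3,\psi_j)$ are local coordinates on $SO(3)$. There we recover $f_{Rj}$ and $\bm{R}_j$, and then $\bm{\omega}_j$ and $\bm{\tau}_j$ from~\eqref{eq:att}, as in~\cite{mk11}. Each equation of~\eqref{eq:dyn} has been solved exactly once. Thus the same formulas turn every nearby sequence $(\y_{\cY},\dot\y_{\cY},\dots)$ into a jet of the system with that output. The two maps are continuous and locally inverse to each other, so $\y_{\cY}$ is a flat output.

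\item \emph{Orders of dependence.} Now let $W$ be $\cY_0$-blocking and put $S=\partial W\setminus\cY_0$. Suppose that $\y$ is a flat output at some jet, with $\y=\y_{\cY}$ in the case of Result~\ref{res:outputs}. We adapt the argument of~\cite{rouchon94,sluis93}. Restrict $(\y,\dot\y,\dots)$ to an open box $\mathcal U$, and regard the positions as functions on $\mathcal U$. The map from $\mathcal U$ to the positions is open, so no $\p_v$ is constant. Let $o_v$ be the highest order of a derivative of $\y$ on which $\p_v$ depends, and let
\[
M=\max\{o_v: v\in W\cup\partial W\}.
\]
For $i\in W$ and every component $y_\alpha$ of $\y$,
\[
\frac{\partial\ddot\p_i}{\partial y_\alpha^{(o_i+2)}}=\frac{\partial\p_i}{\partial y_\alpha^{(o_i)}},
\]
whereas $\bm{w}_i(\p_i,\dot\p_i)$ does not depend on $y_\alpha^{(o_i+2)}$. Hence~\eqref{eq:mass} gives $o_i\le M-2$. In particular $M\ge2$. As $o_v=0$ for $v\in\cY_0$, the maximum is attained in $S$.

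\item \emph{A straight line of forces.} For some $\alpha$, we therefore have $\partial\p_S/\partial y_\alpha^{(M)}\neq\bm{0}$ on a nonempty open subset of $\mathcal U$. Its image under $(\p_W,\p_S)$ is open. The points with coordinates algebraically dependent over $\K$ form a null set, so we can choose a point of this subset at which the coordinates of $(\p_W,\p_S)$ are independent.

Add $s$ to $y_\alpha^{(M)}$ and keep all other entries fixed. Then $\p_W$, $\dot\p_W$, and $\p_{\cY_0}$ stay constant. Moreover, $\ddot\p_W$ is affine in $s$, being the time derivative of a function of order at most $M-1$. By~\eqref{eq:mass}, $\Phi(\p_W,\p_S(s))$ is affine in $s$, although $\frac{d\p_S}{ds}(0)\neq\bm{0}$. This contradicts Lemma~\ref{lem:lines}.\qedhere
\end{enumerate}
\end{proof}

\noindent\textit{Remark.} If $S_h=\{r\}$ and $T_h=\{i\}$, the determinant in~\eqref{eq:regular} is $k_{ir}^3(1-l_{ir}/\|\p_r-\p_i\|)^2$. It is nonzero exactly when the spring force is nonzero, which is the assumption of~\cite{gtsf25}, and step 2 is then the recursion of that paper. On a path with $n\in\cR$, use the pairs $(S_h,T_h)=(\{v+1\},\{v\})$ for $v\notin\cR$ in decreasing order. This gives $\cY=\{1\}\cup\{j+1:j\in\cR\setminus\{n\}\}$, as in \cite[Results 1 and 2]{gtsf25}. Working inward from both ends gives \cite[Result 3]{gtsf25}. Steps with single vertices are those of zero forcing~\cite{aim08}, and the larger steps are similar to the crown reductions of~\cite{cfj04}.

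\subsection{Trajectory Generation}

Step 1 is a polynomial-time algorithm. By Hall's theorem, a set $X\subseteq\partial W$ expands into $W$ exactly when it can be matched into $W\setminus\{j\}$ for every $j\in W$. If $X=\partial W\setminus\cY_0$ expands, the algorithm stops with a $\cY_0$-blocking set. Otherwise, delete vertices of $X$ one at a time for as long as some deletion leaves a set that does not expand. What remains is a valid $S_h$. By Results~\ref{res:main} and~\ref{res:outputs}, whether the algorithm reaches $Z_K=\cI$ does not depend on the choices made.

Given a desired output trajectory, steps 2 and 3 provide the states and inputs for as long as their regularity conditions hold. A step with $S_h=\{r\}$ and $T_h=\{i\}$ is explicit. If $\f\neq\bm{0}$ is the right-hand side of~\eqref{eq:rec}, the solution with the spring in tension is
\[
\p_r=\p_i+\frac{\f}{k_{ir}}+l_{ir}\frac{\f}{\|\f\|}.
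\]
A larger step requires solving $3|S_h|$ algebraic equations.

\section{Properties of the Force Map}\label{sec:force}

We use three standard facts about fields of characteristic zero.
\begin{itemize}
\item[(A)] If $Q_1,\dots,Q_h$ are irreducible, pairwise nonproportional polynomials over a field, the $2^h$ products of distinct $\sqrt{Q_i}$ are linearly independent over the rational functions (Kummer theory, \cite[Ch.~VI]{lang}). We apply this to squared distances in three dimensions, which are irreducible because they are quadratic forms of rank three up to translation.
\item[(B)] A derivation extends to every field extension, and it extends uniquely to an algebraic extension. A finitely generated extension with no nonzero derivation over the base field is algebraic \cite[Ch.~VIII]{lang}.
\item[(C)] The field $\bigcup_{e\ge1}\C((z^{1/e}))$ of Puiseux series is algebraically closed \cite[Ch.~IV]{walker}.
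\end{itemize}

\subsection{Invertibility}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
The determinant is real analytic on the connected, dense set where all points are distinct. It is enough to show that it does not vanish identically. We use induction on $|S|$, the empty case being trivial.
\begin{enumerate}
\item Let $ir$ be an edge of the matching, with $i\in W$ and $r\in S$, and write $k=k_{ir}$, $\kappa=\kappa_{ir}$. By induction, fix distinct positions of all other vertices at which the Jacobian without block row $i$ and block column $r$ is invertible. Let $H_{r'i'}$ be the $3\times3$ blocks of its inverse. The Schur complement of this submatrix is $D\f_{ir}(\p_r-\x_i)-\Xi(\x_i,\p_r)$, where
\[
\Xi(\x_i,\p_r)=\sum D\f_{ir'}(\p_{r'}-\x_i)\,H_{r'i'}\,D\f_{i'r}(\p_r-\x_{i'}).
\]
The sum runs over $r'\in S\setminus\{r\}$ with $r'\sim i$ and $i'\in W\setminus\{i\}$ with $i'\sim r$. Suppose that the Schur complement is always singular.

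\item Take $\x_i=\bz$ away from the fixed points and $\p_r=\bz+\varepsilon\bq$, with $\|\bq\|=1$. By~\eqref{eq:jac}, $\varepsilon^2$ times the determinant of the Schur complement tends to $\kappa^2\bq^\top(kI-\Xi(\bz,\bz))\bq$ as $\varepsilon\downarrow0$. As $\bq$ is arbitrary,
\begin{equation}\label{eq:sym}
\Xi(\bz,\bz)+\Xi(\bz,\bz)^\top=2kI .
\end{equation}

\item Expand~\eqref{eq:sym} using~\eqref{eq:jac}. By (A), the rational coefficient of $\|\bz-\p_{r'}\|^{-1}\|\bz-\x_{i'}\|^{-1}$ vanishes for each pair $(r',i')$ in the sum. Hence
\[
A(\bz)=P(\bz-\p_{r'})\,H_{r'i'}\,P(\bz-\x_{i'})
\]
is skew-symmetric. Its kernel then contains both $\bz-\x_{i'}$ and $\bz-\p_{r'}$. A nonzero skew-symmetric $3\times3$ matrix has rank two, so $A(\bz)=0$ off the line through $\x_{i'}$ and $\p_{r'}$, and by continuity on that line as well.

\item Letting $\bz\to\infty$ in the direction $\bq$ gives $P(\bq)H_{r'i'}P(\bq)=0$ for every unit vector $\bq$. Any two vectors are orthogonal to a common $\bq$, so $H_{r'i'}=0$. Thus $\Xi=0$, which contradicts~\eqref{eq:sym}.\qedhere
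\end{enumerate}
\end{proof}

\subsection{Recovering the Positions from the Forces}

In the rest of this section, $S\neq\emptyset$ expands into $W$. The dot denotes the bilinear product $\bu\cdot\bm{v}=\sum u_av_a$. A \emph{generic point} in a field containing $\K$ is a triple $(\x,\p,\rho)$ such that the coordinates of $(\x,\p)$ are algebraically independent over $\K$ and
\[
\rho_{ir}^2=(\p_r-\x_i)\cdot(\p_r-\x_i)
\]
for each edge $ir$ between $W$ and $S$. We evaluate $\Phi$ there with $\rho_{ir}$ in place of $\|\p_r-\x_i\|$. By (A), the fields generated over $\K$ by any two generic points are isomorphic, by the map that matches their entries.

For each $j\in W$, Hall's theorem and~\eqref{eq:expand} give a set $T\subseteq W\setminus\{j\}$ perfectly matched with $S$. Write $\Phi_T=(\Phi_i)_{i\in T}$. At every generic point,
\begin{equation}\label{eq:alg}
\det(\partial\Phi_T/\partial\p)\neq0\quad\text{and}\quad\p\text{ is algebraic over }\K(\x_T,\Phi_T).
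\end{equation}
Indeed, the real coordinate functions and distance functions form a generic point, at which the determinant is nonzero by Lemma~\ref{lem:det}. It is therefore nonzero at all generic points. A derivation that kills $\K(\x_T,\Phi_T)$ then kills $\p$, and (B) gives the second assertion.

\begin{lemma}\label{lem:perm}
Let $(\x,\p,\rho)$ and $(\x,\p',\rho')$ be generic points in the same field, with the same value of $\Phi$. There is a permutation $\pi$ of $S$ such that, for all $r\in S$ and $j\in N_W(r)$,
\[
\p'_r=\p_{\pi(r)},\qquad N_W(\pi(r))=N_W(r),\qquad \rho'_{jr}=\rho_{j\pi(r)} .
\]
\end{lemma}

\begin{proof}
Fix $j\in W$, choose $T$ as above, and let $E$ be the subfield of elements algebraic over $\K(\x_T,\p)$. It contains the common value of $\Phi_T$, so by~\eqref{eq:alg} it contains the coordinates of $\p'$. The coordinates of $\x_j$ are algebraically independent over $E$. Equality of $\Phi_j$ at the two points reads
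\[
\sum_{r\in S,\ r\sim j}\left[k_{jr}(\p_r-\p'_r)-\kappa_{jr}\frac{\p_r-\x_j}{\rho_{jr}}+\kappa_{jr}\frac{\p'_r-\x_j}{\rho'_{jr}}\right]=\bm{0}.
\]
The $\p_r$ are distinct, and so are the $\p'_r$. By (A) over $E(\x_j)$, each term with $\rho'_{jr}$ must cancel a single term with $\rho_{j\tilde r}$, where $\tilde r\sim j$ and $\p_{\tilde r}=\p'_r$. Then $\rho'_{jr}=\pm\rho_{j\tilde r}$ and $\kappa_{jr}/\rho'_{jr}=\kappa_{j\tilde r}/\rho_{j\tilde r}$. The sign is $+$, because the $\kappa$'s are positive.

Every $r$ has a neighbor in $W$, so $\p'_r=\p_{\pi(r)}$ defines an injective map $\pi:S\to S$. It satisfies $N_W(r)\subseteq N_W(\pi(r))$, and going around the cycles of $\pi$ gives equality.
\end{proof}

\subsection{Absence of Straight Lines}

The next proof follows a principle of algebraic geometry: a variety that carries a volume form with only logarithmic poles at infinity is not covered by affine lines~\cite{iitaka77,ms80}. The use of logarithmic derivatives is in the spirit of~\cite{ax71}, and the count in step 5 is modeled on the Reid--Tai criterion~\cite{reid80}. No result of these papers is needed.

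\begin{proof}[Proof of Lemma~\ref{lem:lines}]
Suppose that $\frac{d\p}{ds}(0)\neq\bm{0}$. We construct a nonzero algebraic function of $s$ that has no poles and vanishes at infinity.
\begin{enumerate}
\item \emph{The curve is algebraic.} By~\eqref{eq:alg} at $s=0$ and the inverse function theorem, $\p(s)$ is analytic. So are the distances $\rho_{ir}(s)$. Their Taylor series form a generic point $(\x,\p,\rho)$ in $\C((s))$, since a polynomial relation over $\K$ would also hold at $s=0$. By~\eqref{eq:alg} again, $L=\C(s)(\p,\rho)$ is a finite extension of $\C(s)$.

\item \emph{Three coordinates for each vertex of $S$.} Let $\F$ be the algebraic closure of $\K(\x)$ in $\C$. By~\eqref{eq:expand}, each $r\in S$ has at least two neighbors in $W$. Let $i<j$ be the two smallest, and let $d=\|\x_j-\x_i\|$. Choose a real orthonormal frame $\bn_1,\bn_2,\bn_3$ with entries in $\F$, depending only on $(i,j)$, such that $\x_j-\x_i=d\bn_3$. With $\bu=\p_r-\x_i$, put
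\[
\zeta_r^{\pm}=(\bn_1\pm\sqrt{-1}\,\bn_2)\cdot\bu,\qquad \eta_r=\bn_3\cdot\bu .
\]
Then
\begin{equation}\label{eq:bipolar}
\eta_r=\frac{\rho_{ir}^2-\rho_{jr}^2+d^2}{2d},\qquad \zeta_r^+\zeta_r^-=\rho_{ir}^2-\eta_r^2 .
\end{equation}
Call $(\rho_{ir},\rho_{jr},\zeta_r^+)$ the \emph{triple of $r$}, and list the entries of all triples as $\chi_1,\dots,\chi_\nu$, with $\nu=3|S|$. By genericity, all $\chi_\beta(0)$ are nonzero. By~\eqref{eq:bipolar}, $\p_r$ is a Laurent polynomial over $\F$ in the triple of $r$. It follows that $\chi_1(0),\dots,\chi_\nu(0)$ are algebraically independent over $\F$, and that some $\chi_\beta$ has nonzero derivative at $s=0$. We number them so that this holds for $\chi_\nu$.

\item \emph{A nonzero determinant.} By (B), there are derivations $\partial_1,\dots,\partial_{\nu-1}$ of $\C$, vanishing on $\F$, such that $\partial_\alpha\chi_\beta(0)$ is $1$ for $\beta=\alpha$ and $0$ otherwise. For $\alpha<\nu$, let $D_\alpha$ apply $\partial_\alpha$ to the coefficients of a series in $s$, and let $D_\nu=d/ds$. These derivations preserve $\C(s)$, hence also its algebraic extension $L$. The element
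\[
\Lambda=\det\big[D_\alpha\chi_\beta/\chi_\beta\big]_{\alpha,\beta=1}^{\nu}\in L
\]
is nonzero, because $\Lambda(0)=\frac{d\chi_\nu}{ds}(0)\big/\prod_\beta\chi_\beta(0)$.

\item \emph{Local expansions.} Let $z=s-s_0$ with $s_0\in\C$, or let $z=1/s$. Embed $L$ over $\C(s)$ in some $\C((z^{1/e}))$, and let $\ord$ denote the lowest exponent of $z$. For $\alpha<\nu$, let $\theta_\alpha$ apply $\partial_\alpha$ to the coefficients of a series in $z$, and let $\theta_\nu=z\,d/dz$. No $\theta_\alpha$ lowers the order. Therefore all entries of the determinant
\[
\Delta=\det\big[\theta_\alpha\chi_\beta/\chi_\beta\big]_{\alpha,\beta=1}^{\nu}
\]
have nonnegative order. The following relations, for $\alpha<\nu$, hold on $\C(s)$ and hence on $L$ by (B):
\[
\begin{array}{llll}
z=s-s_0:&\theta_\alpha=D_\alpha+(\partial_\alpha s_0)D_\nu,&\theta_\nu=zD_\nu,&\text{so }\Lambda=\Delta/z;\\[2pt]
z=1/s:&\theta_\alpha=D_\alpha,&\theta_\nu=-z^{-1}D_\nu,&\text{so }\Lambda=-z\Delta .
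\end{array}
\]
Thus $\ord\Lambda\ge1$ in every expansion at infinity. Steps 5--7 show that $\ord\Delta\ge1$ in every expansion at a finite $s_0$.

\item \emph{Expansions with fractional powers.} Suppose that $L\not\subseteq\C((z))$. Let $\sigma$ be the automorphism that multiplies $z^{1/e}$ by a primitive $e$th root of unity. It fixes $\x$ and $\Phi=\bm{a}+s\bm{b}$, so Lemma~\ref{lem:perm} applies to $(\x,\p,\rho)$ and $(\x,\sigma\p,\sigma\rho)$. The permutation $\pi$ is not the identity, since $\sigma$ does not fix $L$ pointwise. As $\pi$ preserves neighborhoods, $\sigma$ maps the triple of $r$ to the triple of $\pi(r)$.

Let $r$ lie on a cycle of $\pi$ of length $c\ge2$. Then $c$ divides $e$, and the triple of $r$ is fixed by $\sigma^c$, so it lies in $\C((z^{1/c}))$. Let $\bm{v}$ be the column of $\Delta$ belonging to one entry of this triple. Write
\[
\bm{v}=\sum_{m=0}^{c-1}\bm{v}_m,\qquad \bm{v}_m\in z^{m/c}\,\C[[z]]^\nu .
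\]
Derivations kill roots of unity, so $\sigma$ commutes with every $\theta_\alpha$. The corresponding columns along the cycle are therefore $\sigma^h\bm{v}=\sum_m\lambda^{hm}\bm{v}_m$, for $h=0,\dots,c-1$, where $\lambda$ is a primitive $c$th root of unity. Replacing them by $\bm{v}_0,\dots,\bm{v}_{c-1}$ changes $\Delta$ by a nonzero constant (Vandermonde) factor. Doing so for all three entries of the triple gives
\[
\ord\Delta\ \ge\ 3\sum_{m=0}^{c-1}\frac mc\ =\ \frac{3(c-1)}{2}\ >\ 1 .
\]

\item \emph{Expansions with integer powers: no single force has a pole.} Now let $L\subseteq\C((z))$, and suppose for a contradiction that $\ord\Delta=0$. The matrix of $\Delta$ is then invertible over $\C[[z]]$. Hence there are $\C[[z]]$-linear combinations $\delta_1,\dots,\delta_\nu$ of the $\theta_\alpha$ with
\[
\delta_\beta\chi_\beta=\chi_\beta,\qquad\delta_\beta\chi_\gamma=0\quad(\gamma\ne\beta).
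\]
These derivations vanish on $\F$ and do not lower the order. If $Q$ is a polynomial over $\F$, the operator $\prod_\beta\prod_{m=1}^{\deg Q}(1-\delta_\beta/m)$ maps $Q(\chi)$ to its constant term $Q(0)$. Thus
\begin{equation}\label{eq:const}
Q(0)\neq0\quad\Longrightarrow\quad\ord Q(\chi)\le0 .
\end{equation}
For any edge $ir$ between $W$ and $S$, abbreviate $\f_{ir}(\p_r-\x_i)$ to $\f_{ir}$. Its components are algebraic over the field generated by $\F$ and the triple of $r$. Let $B_r$ be the set of the three indexes of this triple. By (B), $\delta_\beta\f_{ir}=\bm{0}$ for $\beta\notin B_r$, and
\[
\theta_\nu\f_{ir}=\sum_{\beta\in B_r}\frac{\theta_\nu\chi_\beta}{\chi_\beta}\,\delta_\beta\f_{ir}=\sum_{\beta\in B_r}\frac{\theta_\nu\chi_\beta}{\chi_\beta}\,\delta_\beta\Phi_i .
\]
The right-hand side has no pole, because $\Phi_i$ is affine in $z$. Since $\theta_\nu=z\,d/dz$ preserves the order of a pole, $\f_{ir}$ has no pole.

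\item \emph{Expansions with integer powers: the contradiction.} Fix $r$, with $i,j,\bu$ as in step 2. We have
\[
\f_{ir}=k_{ir}(\rho_{ir}-l_{ir})\frac{\bu}{\rho_{ir}},\qquad\f_{ir}\cdot\f_{ir}=k_{ir}^2(\rho_{ir}-l_{ir})^2 .
\]
The second identity gives $\ord(\rho_{ir}-l_{ir})\ge0$. As $l_{ir}\neq0$, \eqref{eq:const} makes this an equality. Hence $\rho_{ir}$, $\bu/\rho_{ir}$, and $\bu$ have no pole, and $\ord\eta_r\ge\ord\rho_{ir}\ge0$. By~\eqref{eq:bipolar}, $\eta_r$ is a polynomial in $\chi$ with constant term $d/2$. So~\eqref{eq:const} gives $\ord\rho_{ir}=0$.

The same argument for $\f_{jr}$, with $\bu-d\bn_3$ and $\eta_r-d$ in place of $\bu$ and $\eta_r$, gives $\ord\rho_{jr}=0$. Finally, $\zeta_r^+$ and $\zeta_r^-$ have no pole, and their product is a polynomial in $\chi$ with constant term $-d^2/4$. Hence $\ord\zeta_r^+=0$.

All $\chi_\beta$ thus have order zero, so the last row of $\Delta$ vanishes at $z=0$. This contradicts $\ord\Delta=0$. Since $\Delta\in\C[[z]]$, we conclude that $\ord\Delta\ge1$.

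\item \emph{Conclusion.} The norm of $\Lambda$ from $L$ to $\C(s)$ is a nonzero rational function. By (C), its expansion at any point is the product of the expansions of $\Lambda$ over all the embeddings of step 4. It therefore has no finite pole and vanishes at infinity, which is impossible.\qedhere
\end{enumerate}
\end{proof}

\section{Cables, Loops, Trees, and Nets}

The set $\cR$ is a \emph{zero forcing set} when there is a forcing sequence with all $|S_h|=1$~\cite{aim08}.

\begin{result}\label{res:examples}
For all positive masses, stiffnesses, and rest lengths, with or without springs to the ground, the following hold.
\begin{enumerate}
\item[(a)] If $G$ is the path $1,\dots,n$, the system is flat if and only if $\cR$ contains $1$, or $n$, or two consecutive indexes.
\item[(b)] If $G$ is a cycle, the system is flat if and only if $\cR$ contains two adjacent vertices, or $n$ is even and $\cR$ consists of every second vertex.
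\item[(c)] If $G$ has no even cycle, for instance if it is a tree, the system is flat if and only if $\cR$ is a zero forcing set.
\item[(d)] If $G$ is the rectangular grid with $a\times b$ vertices, the least number of robots in a flat placement is $\min(a,b)$.
\end{enumerate}
\end{result}

\begin{proof}
By Section~\ref{sec:flat}, flatness is equivalent to the existence of a forcing sequence.
\begin{enumerate}
\item[(a)] From an end or from two consecutive vertices, the path is forced one vertex at a time. In every other case, take $W=\cI\setminus\cR$. For nonempty $S\subseteq\cR$, the set $N_W(S)$ contains $S+1$ and $\min S-1$. So $W$ is blocking.

\item[(b)] Two adjacent vertices force the cycle. If no two robots are adjacent, take $W=\cI\setminus\cR$. Then $N_W(S)=(S+1)\cup(S-1)$ modulo $n$ for $S\subseteq\cR$. Thus $W$ is blocking unless some nonempty $S\subseteq\cR$ satisfies $S+2=S$. In that case $n$ is even and $\cR$ is a parity class, and $(S_1,T_1)=(\cR,W)$ is a forcing sequence.

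\item[(c)] If a minimal set $S_h$ of Section~\ref{sec:flat} has at least two vertices, each of them has at least two neighbors in $T_h$. The bipartite graph between $S_h$ and $T_h$ then has at least as many edges as vertices, so it contains a cycle, which is even. Without even cycles, the construction therefore uses only single vertices.

\item[(d)] A shorter side forces the grid line by line. Conversely, suppose that a forcing sequence exists with $n_R<\min(a,b)$. Let $h$ be the first index such that $Z_h$ contains a full row or column, so that $h\ge1$. Put $U=S_1\cup\dots\cup S_h$. Then $U\subseteq Z_{h-1}$, $N(U)\subseteq Z_h$, and $|Z_h\setminus U|=n_R$. At least $\min(a,b)$ disjoint grid lines cross the full row or column, so one of them avoids $Z_h\setminus U$. It meets $Z_h$, hence $U$. Since $N(U)\subseteq Z_h$, it lies entirely in $U\subseteq Z_{h-1}$. This contradicts the choice of $h$.\qedhere
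\end{enumerate}
\end{proof}

\noindent\textit{Remark.} Zero forcing is not necessary in general. In a $3\times3$ net held at its four corners, no single corner can force. The four corners together force the four side midpoints, and one midpoint then forces the center. The center and any three midpoints, with the yaw angles, are thus flat outputs. In contrast, an $a\times b$ net with $a,b\ge4$ held at its four corners is nowhere flat, because the remaining vertices form a blocking set.

\section{Discussion}

Result~\ref{res:examples}(a) shows how far the classes of~\cite{gtsf25} can be enlarged for a single cable. The only further flat placements are those with two robots on consecutive masses. If neither end mass carries a robot and the robots are separated by unactuated masses, no number of robots and no choice of positive parameters gives flatness.

The negative statements hold on every open set of jets, so they apply in particular to motions in which all cables are taut. The positive statements are local and require~\eqref{eq:regular}, together with the usual regularity of thrust and yaw. For a zero forcing sequence, \eqref{eq:regular} holds at every taut configuration. For larger steps we prove it only on an open dense set, and it must be checked at a prescribed equilibrium.

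Positive rest lengths are essential. With zero rest lengths and linear friction, the translational dynamics are linear up to constant terms, and their flatness reduces to controllability~\cite{flmr95}. Internal damping, bending stiffness, and attachments away from a robot's center of mass lie outside the model.

\section{Conclusions}

For networks of point masses and Hookean springs carried by quadrotors, local flatness depends only on the graph and on the robot placement. It holds exactly when there is no blocking set, and mass positions and yaw angles then suffice as flat outputs on an open dense set. A polynomial-time procedure returns either these outputs or a blocking set. The results are theoretical. Natural next steps are to describe the singular configurations of the larger forcing steps and to test the resulting trajectories on real nets.

\end{document}
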